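# QUADRATIC REGULARISATION OF GENERALISED HESSIANS AND THE TRACE FORMULA IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We determine the separable reflexive Banach spaces in which every densely defined generalised Hessian is the pointwise limit of the Hessians of continuous quadratic forms, as it is in Hilbert space by the Moreau-Yosida construction. They are the spaces with the approximation property in which a version of Lidskii's trace formula holds for nuclear operators with a complete system of root vectors. This excludes the infinite dimensional $L^p$ and Sobolev spaces with $p\ne2$. It is sufficient that the $n$-dimensional subspaces be $O(\log^*n)$-Euclidean, where $\log^*$ is the inverse of the tower function, whereas $O((\log^*n)^{1+\varepsilon})$ is not sufficient for any $\varepsilon>0$. The same threshold is obtained for the approximation property and for Lidskii's formula itself.

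## 1. Introduction

Ndoutoume and Théra [13] studied generalised second derivatives of convex functions on reflexive Banach spaces; see also [2, 4]. Such a derivative is an extended real-valued convex function $q$ whose subdifferential has a linear graph, and $\partial q$ takes the place of the Hessian. As recalled in [13], the Hilbert space theory rests on the Moreau-Yosida approximates $q_\lambda$. These are continuous quadratic forms which increase to $q$, and their gradients converge at every point of the domain of $\partial q$. In other spaces they need not be quadratic: the indicator function of $\{0\}$ gives $\|\cdot\|^2/2\lambda$. Since this might be a defect of one particular formula, we ask:

*Is every generalised Hessian the pointwise limit, on its domain, of the Hessians of some sequence of continuous quadratic forms?*

With no condition on the domain, a short argument confines this property to spaces isomorphic to a Hilbert space (Proposition 2.1). The question therefore concerns forms with dense domain, whose Hessian is single-valued. In separable reflexive spaces the answer is governed by a trace formula (Theorem 3.1). When the formula holds, the approximating forms can be chosen convex and increasing, with nearly the Yosida bound on their gradients. When it fails, as in $L^p$ for $p\neq2$, the conjugate of a suitable continuous quadratic form is a counterexample.

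We then locate the boundary in terms of $d_n(X)$, the supremum of the Banach-Mazur distances from Euclidean space of the subspaces of $X$ of dimension at most $n$. The condition $d_n(X)=O(\log^*n)$ implies the trace formula (Theorem 4.3), while $d_n(X)=O((\log^*n)^{1+\varepsilon})$ does not even imply the approximation property (Theorem 4.4).

The closest earlier work lies in Banach space theory. Linear regularisation of inverse operators, without symmetry, has long been connected with the approximation property [19]. Lidskii's formula was proved by Pisier [14] in weak Hilbert spaces, and by Johnson and Szankowski [8] in the larger class of $\Gamma$-spaces. Figiel and Johnson [6] showed it to be equivalent to an approximation property for nests of subspaces. Johnson and Szankowski [7] proved that sufficiently slow growth of $d_n(X)$ implies the approximation property. To our knowledge, neither the trace formula under such a hypothesis, with $d_n(X)$ unbounded, nor the critical rate of growth was known.

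The remaining sections are:

2. Generalised quadratic forms and nuclear operators;
3. Quadratic regularisation;
4. Application to spaces close to Hilbert space.

In Sections 2 and 3, $X$ is a real, separable, reflexive Banach space of infinite dimension. We write $\operatorname{Dom}q$ for the effective domain of $q$, and $D(\partial q)$ for the domain of its subdifferential. An element $\tau=\sum x_i^*\otimes x_i$ of the projective tensor product $X^*\hat\otimes X$ has a trace and induces a nuclear operator:
$$\operatorname{tr}\tau=\sum\langle x_i^*,x_i\rangle,\qquad u_\tau x=\sum\langle x_i^*,x\rangle x_i .$$
By Grothendieck's criterion [15], $X$ has the *approximation property* if and only if $u_\tau=0$ implies $\operatorname{tr}\tau=0$. In that case $\operatorname{tr}u_\tau$ is well defined. We denote by $\lambda_k(u)$ the nonzero eigenvalues of the complexification of $u$, repeated according to algebraic multiplicity.

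## 2. Generalised quadratic forms and nuclear operators

**Definition 2.1:** A *convex generalised quadratic form* is a lower semicontinuous proper convex function $q$ on $X$ such that $q(0)=0$ and $\operatorname{Graph}\partial q$ is a linear subspace of $X\times X^*$.

This is the condition on the graph in [13, Theorems 2.5 and 3.1]. We do not add the requirement $\operatorname{Dom}q=D(\partial q)$ made in [13], since it does not pass to conjugates: consider $\sum x_n^2/n$ on $\ell^2$.

We recall some standard facts. One has $\partial q(0)=(\operatorname{Dom}q)^\perp$. If $\operatorname{Dom}q$ is dense, then $A=\partial q$ is a closed, densely defined, symmetric, nonnegative operator, called the *generalised Hessian*, and $q(h)=\frac12\langle Ah,h\rangle$ on $D(A)$. By the Brøndsted-Rockafellar theorem, each $x\in\operatorname{Dom}q$ is a limit of points $h_k\in D(A)$ with $q(h_k)\to q(x)$, and
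$$q(x)=\sup_{h\in D(A)}\{\langle Ah,x\rangle-\tfrac12\langle Ah,h\rangle\}\qquad(x\in X).\tag{2.1}$$

**Example 2.1.** Let $(a_j)$ be a sequence in $X$ with closed linear span $M$, and let $\varepsilon_j>0$ satisfy $\sum\varepsilon_j\|a_j\|^2<\infty$. Put
$$Ry=\sum\varepsilon_j\langle y,a_j\rangle a_j\qquad(y\in X^*),$$
and let $q$ be the conjugate of $y\mapsto\frac12\langle y,Ry\rangle$. Then $\operatorname{Graph}\partial q=\{(Ry,y)\mid y\in X^*\}$, $\ker R=M^\perp$, and the closure of $\operatorname{Dom}q$ is $M$.

**Proposition 2.1.** *Suppose that for every convex generalised quadratic form $q$ there are bounded linear operators $A_n\colon X\to X^*$ such that $A_nh$ converges weakly to an element of $\partial q(h)$ for each $h\in D(\partial q)$. Then $X$ is isomorphic to a Hilbert space.*

Proof: Given a closed subspace $M$, take $q$ as in Example 2.1 and let $Py$ be the weak limit of $A_nRy$. The operator $P$ is bounded, vanishes on $M^\perp$, and satisfies $Py\in y+M^\perp$. Hence $I-P$ is a projection onto $M^\perp$, so $M$ is complemented. The theorem of Lindenstrauss and Tzafriri [11] applies. ∎

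For dense domains, traces enter through the following identity.

**Lemma 2.2.** *In Example 2.1 let $M=X$. Suppose that $A_n\colon X\to X^*$ are bounded linear operators with $A_nh\to\partial q(h)$ weakly for every $h\in D(\partial q)$. Then, for every $\tau\in X^*\hat\otimes X$,*
$$\operatorname{tr}\tau=\lim_n\sum_j\varepsilon_j\langle A_na_j,u_\tau a_j\rangle.\tag{2.2}$$

Proof: We have $A_nRy\to y$ weakly for all $y$, so $\sup\|A_nR\|<\infty$. By dominated convergence, $\sum_i\langle A_nRx_i^*,x_i\rangle\to\operatorname{tr}\tau$. Substitute the series for $R$ and interchange the absolutely convergent sums. ∎

**Definition 2.2:** An operator is *triangular* if it has finite dimensional invariant subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union. The space $X$ has *property* (T) if $\operatorname{tr}\tau=0$ whenever $u_\tau$ is triangular and all the $\lambda_k(u_\tau)$ are purely imaginary.

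Triangularity means that the root vectors, including those for the eigenvalue $0$, form a complete system. If $u$ is compact and triangular, the $\lambda_k(u)$ are exactly the nonzero eigenvalues of the operators induced on the quotients $E_k/E_{k-1}$. Indeed, each Riesz projection for a nonzero eigenvalue has finite rank and preserves every $E_k$, so its range lies in some $E_k$.

**Lemma 2.3.** *Let $\tau\in X^*\hat\otimes X$ and $u=u_\tau$.*

(i) *Suppose that $uX$ lies in a closed subspace $M$ and that $u|_M$ is triangular. Then there is a tensor $\tau'$ with the same trace as $\tau$ such that $u_{\tau'}$ is triangular and has the same nonzero eigenvalues as $u|_M$.*

(ii) *Suppose that $u$ is triangular and $\sum|\operatorname{Re}\lambda_k(u)|<\infty$. Then there are a tensor $\tau'$ with $\operatorname{tr}\tau'=\operatorname{tr}\tau-\sum\operatorname{Re}\lambda_k(u)$, real numbers $\theta_j$, and vectors $a_j$ with dense linear span, such that*
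$$u_{\tau'}a_{2j-1}=\theta_ja_{2j},\qquad u_{\tau'}a_{2j}=-\theta_ja_{2j-1}.\tag{2.3}$$

Proof: (i) Let $M_0$ be the union of a triangularising sequence for $u|_M$. A Markushevich basis of $X/M$ provides $x_k\in X$ and $f_k\in M^\perp$ such that $\langle f_k,x_l\rangle=\delta_{kl}$ and $M_0+\operatorname{span}\{x_k\}$ is dense. Choose $m_k\in M_0$ with $\sum\|f_k\|\,\|m_k-ux_k\|<\infty$, and put
$$\tau'=\tau+\sum f_k\otimes(m_k-ux_k).$$
The added terms have trace zero. Moreover $u_{\tau'}=u$ on $M$ and $u_{\tau'}x_k\in M_0$, which proves (i).

(ii) An operator $b$ on $E_k/E_{k-1}$ lifts to a finite tensor with the same trace and with projective norm at most the nuclear norm of $b$: lift the vectors to $E_k$ and extend the functionals by the Hahn-Banach theorem. The lifted operator maps $X$ into $E_k$ and vanishes on $E_{k-1}$. Adding it to $u$ preserves every $E_l$ and alters only the $k$th quotient operator. We may therefore perturb the quotient operators by any sequence with summable nuclear norms.

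First refine $(E_k)$ so that each quotient is a line, or a plane carrying a pair of conjugate eigenvalues. On each quotient subtract the real part of the eigenvalue times the identity. This lowers the trace by $\sum\operatorname{Re}\lambda_k(u)$ and puts all eigenvalues on the imaginary axis.

Next pass to a subsequence in which all quotients after the first have even dimension. Each quotient operator has a block triangular form with $2\times2$ diagonal blocks of trace zero and nonnegative determinant. The first may have, in addition, one zero block of size one. By summable perturbations of trace zero, make all these determinants positive and distinct.

The resulting operator has simple eigenvalues on each $E_k$. Hence $\bigcup E_k$ is a direct sum of invariant planes with bases satisfying (2.3), and possibly of one line in the kernel. For that line take $\theta_j=0$ and $a_{2j}=0$. ∎

For Banach spaces $E$ and $Y$, a tensor $\tau=\sum e_i\otimes y_i^*\in E\hat\otimes Y^*$ acts on bounded operators $B\colon E\to Y$ by $\tau(B)=\sum\langle y_i^*,Be_i\rangle$. The next lemma is a convex version of Grothendieck's passage from the approximation property to the metric approximation property; compare [12].

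**Lemma 2.4.** *Let $E$ and $Y$ be separable and reflexive. Let $\mathcal C$ be a convex set of finite rank operators from $E$ to $Y$ such that $\mathcal C_0=\{B\in\mathcal C\mid\|B\|<1\}$ is nonempty. If $\|U\|\le1$ and $\tau(U)\le\sup_{\mathcal C}\tau$ for all $\tau\in E\hat\otimes Y^*$, then $U$ is the pointwise norm limit of a sequence in $\mathcal C_0$.*

Proof: Otherwise a finite tensor $\tau$ satisfies $\tau(U)>\sup_{\mathcal C_0}\tau$. Since $\mathcal C$ meets the open unit ball, Fenchel duality gives a continuous functional $\varphi$ on the finite rank operators with
$$\sup_{\mathcal C_0}\tau=\sup_{\mathcal C}(\tau-\varphi)+\|\varphi\|.$$
Integral operators between reflexive spaces are nuclear, with equality of norms [15]. So, for each $\delta>0$, $\varphi$ is represented by a tensor $\sigma$ of norm at most $\|\varphi\|+\delta$. Then
$$\tau(U)=(\tau-\sigma)(U)+\sigma(U)\le\sup_{\mathcal C_0}\tau+\delta,$$
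a contradiction for small $\delta$. ∎

**Lemma 2.5.** *Let $X$ have property* (T), *and let $(\cdot|\cdot)$ be a continuous, symmetric, nonnegative bilinear form on $X^*$. Then there are finite rank operators $K_n$ on $X^*$, symmetric for this form, such that $\|K_n\|<1$ and $K_ny\to y$ for every $y$.*

Proof: By Lemma 2.4 it suffices to prove that $\operatorname{tr}\tau=0$ whenever $\tau\in X^*\hat\otimes X$ annihilates all symmetric operators of finite rank. Put $u=u_\tau$ and $w=u^*$, and let $N$ be the null space of the form. Testing $\tau$ on $(\cdot|y)y$ gives $(wy|y)=0$ for all $y$. Testing it on $\langle\cdot,x\rangle y$, with $y\in N$ and $x\in X$, gives $wN=\{0\}$.

Let $H$ be the Hilbert completion of $X^*/N$ and $\iota\colon X^*\to H$ the natural map. By the Krein-Lax theorem [10], a compact operator on a Banach space which is symmetric for a continuous inner product extends to a compact operator on the completion. Applied to $iw$ on the complexification of $X^*/N$, this gives a compact skew-adjoint operator $\tilde w$ on $H$ with $\tilde w\iota=\iota w$. Thus $u\iota^*=-\iota^*\tilde w$.

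By the spectral theorem, the restriction of $u$ to $M=\overline{\iota^*H}=N^\perp$ is triangular with purely imaginary eigenvalues. Since $wN=\{0\}$, we also have $uX\subset M$. Lemma 2.3(i) and (T) give $\operatorname{tr}\tau=0$. ∎

## 3. Quadratic regularisation

**Theorem 3.1.** *For a real separable reflexive Banach space $X$, the following statements are equivalent:*

(i) *For every convex generalised quadratic form $q$ with dense domain there are bounded symmetric linear operators $A_n\colon X\to X^*$ such that $A_nh\to\partial q(h)$ weakly for all $h\in D(\partial q)$.*

(ii) *For every such $q$ and every $\varepsilon>0$ there are continuous convex quadratic forms $q_n$ of finite rank, increasing pointwise to $q$, such that for all $h\in D(\partial q)$*
$$\|\nabla q_n(h)-\partial q(h)\|\to0,\qquad\|\nabla q_n(h)\|\le\|\partial q(h)\|+\varepsilon\|h\|.$$

(iii) *$X$ has the approximation property, and $\operatorname{tr}u=\sum\operatorname{Re}\lambda_k(u)$ for every triangular nuclear operator $u$ for which this series converges absolutely.*

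(iv) *$X$ has property* (T).

Proof: The implications (ii) ⇒ (i) and (iii) ⇒ (iv) are immediate.

(i) ⇒ (iii). Formula (2.2), for any sequence $(a_j)$ with dense span, shows that $u_\tau=0$ implies $\operatorname{tr}\tau=0$. Now let $u$ be as in (iii). Take $\tau'$ and $(a_j)$ from Lemma 2.3(ii), and form $q$ as in Example 2.1 with $\varepsilon_{2j-1}=\varepsilon_{2j}$. By (2.2), (2.3) and the symmetry of $A_n$,
$$\operatorname{tr}\tau'=\lim_n\sum_j\varepsilon_{2j}\theta_j\big(\langle A_na_{2j-1},a_{2j}\rangle-\langle A_na_{2j},a_{2j-1}\rangle\big)=0 .$$

(iv) ⇒ (ii). Let $A=\partial q$, and let $D$ be its domain with the norm $\|Ah\|+\varepsilon\|h\|$. This space is separable, reflexive and dense in $X$. For a bounded, symmetric, nonnegative operator $U\colon D\to X^*$, let $\mathcal C(U)$ be the convex set of bounded symmetric finite rank operators $B\colon X\to X^*$ with
$$0\le\langle Bh,h\rangle\le\langle Uh,h\rangle\qquad(h\in D).$$
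We claim that
$$\tau(U)\le\sup_{\mathcal C(U)}\tau\qquad\text{for all }\tau=\sum h_i\otimes x_i\in D\hat\otimes X.\tag{3.1}$$

Define $S\colon X^*\to D$ by $Sy=\sum\langle y,x_i\rangle h_i$, and put
$$w=US,\qquad(y|y')=\langle USy,Sy'\rangle .$$
By the Cauchy-Schwarz inequality and the density of $D$, the operator $w$ vanishes on the null space $N$ of this form. Take $K_n$ from Lemma 2.5. Then $K_n^2\to I$ pointwise and boundedly, so $\tau(K_n^2U)\to\tau(U)$.

Fix $n$. On $X^*/N$ the operator $K_n$ is symmetric and of finite rank, with eigenvalues in $(-1,1)$. Consequently
$$K_n^2y\equiv\sum_j\kappa_j(y|y_j)y_j\pmod N,$$
where $(y_j)$ is a finite orthonormal system and $0\le\kappa_j\le1$. Put $e_j=Sy_j$, so that $\langle Ue_i,e_j\rangle=\delta_{ij}$. By Bessel's inequality,
$$B=\sum_j\kappa_j\langle Ue_j,\cdot\rangle Ue_j$$
belongs to $\mathcal C(U)$. Using $wN=\{0\}$ and the symmetry of $U$, we obtain
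$$\tau(K_n^2U)=\operatorname{tr}(wK_n^2)=\sum_j\kappa_j(wy_j|y_j)=\sum_j\kappa_j\langle Ue_j,SUe_j\rangle=\tau(B).$$
This proves (3.1).

Start with $B_0=0$, and suppose that $B_n\in\mathcal C(A)$ has norm less than $1$ as an operator on $D$. By (3.1) with $U=A-B_n$, Lemma 2.4 applies to $A$ and the set $B_n+\mathcal C(A-B_n)$. Choose $B_{n+1}$ in this set, of norm less than $1$ on $D$, and within $1/(n+1)$ of $A$ at the first $n+1$ points of a fixed dense sequence in $D$.

Then $B_nh\to Ah$ for all $h\in D$. The forms $q_n(x)=\frac12\langle B_nx,x\rangle$ increase. They are majorised by $q$ on $D$, hence on $X$. Finally, for $x\in X$ and $h\in D$,
$$q_n(x)\ge\langle B_nh,x\rangle-\tfrac12\langle B_nh,h\rangle ,$$
so (2.1) gives $\lim q_n(x)\ge q(x)$. ∎

We say that $X$ *admits quadratic regularisation* when these statements hold.

**Corollary 3.2.** *If $X$ admits quadratic regularisation, then so does every closed subspace, and in particular every closed subspace has the approximation property. Moreover, every convex generalised quadratic form $q$ on $X$, whatever its domain, is the increasing limit of continuous convex quadratic forms $q_n$ with*
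$$\operatorname{dist}(\nabla q_n(h),\partial q(h))\to0\qquad(h\in D(\partial q)).$$

Proof: Let $M$ be a closed subspace. Extending the functionals turns a tensor in $M^*\hat\otimes M$ into a tensor on $X$ with the same trace, whose operator has range in $M$. Lemma 2.3(i) then shows that $M$ inherits (T).

For the last assertion, apply Theorem 3.1(ii) in $M=\overline{\operatorname{Dom}q}$. Each approximating form is a finite sum of squares of functionals on $M$, and so is each difference of successive forms. Extend these functionals to $X$, and note that $\partial q(h)$ consists of all extensions of $\partial(q|_M)(h)$. ∎

**Corollary 3.3.** *Let $1<p<\infty$, $p\ne2$, and let $X$ be a separable infinite dimensional space $L^p(\mu)$ or $W^{k,p}(\Omega)$. There is a continuous convex quadratic form on $X^*$ whose conjugate $q$ has dense domain, and for which no sequence of bounded symmetric operators converges to $\partial q$, even weakly, at every point of $D(\partial q)$.*

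Proof: The space contains $\ell^p$, which has a subspace without the approximation property [3, 17]. So (T) fails by Corollary 3.2. The proof of (i) ⇒ (iii) used only the forms of Example 2.1. ∎

This $q$ is its own generalised second derivative at every point of $\operatorname{Graph}\partial q$. Thus its generalised Hessian is not a pointwise limit of classical Hessians of $C^2$ functions, convex or not.

**Remark 3.1.** If $X$ has a subspace without the approximation property, replacing symmetry by monotonicity does not help. Lemma 2.3(i) gives a tensor of trace $1$ whose operator is triangular and quasinilpotent. Take one-dimensional quotients and add $-3^{-k}$ on the $k$th. The new tensor has trace $1/2$, and its operator has eigenvectors $a_k$ with dense span and negative eigenvalues. For the corresponding form in Example 2.1, formula (2.2) excludes every sequence of bounded monotone linear operators.

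## 4. Application to spaces close to Hilbert space

Put $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $\log^*n$ be the least $j$ with $t_j\ge n$.

Let $X$ now be any Banach space. After scaling, a tensor can be written as $\tau=\sum\mu_i\,x_i^*\otimes x_i$, where $\mu=(\mu_i)$ is a probability with positive weights and $\|x_i\|,\|x_i^*\|\le1$. Define
$$\alpha\colon L^2(\mu)\to X,\quad\alpha\varphi=\sum\mu_i\varphi(i)x_i,\qquad\beta\colon X\to L^2(\mu),\quad(\beta x)(i)=\langle x_i^*,x\rangle .$$
Then $u_\tau=\alpha\beta$ has the same nonzero eigenvalues $\lambda_k$ as $T=\beta\alpha$. The latter is a Hilbert-Schmidt operator, whose kernel $\langle x_i^*,x_j\rangle$ is bounded by $1$. We use the Fredholm determinant
$$F(z)=e^{z\operatorname{tr}\tau}\,{\det}_2(I+zT)=e^{z\operatorname{tr}\tau}\prod_k(1+\lambda_kz)e^{-\lambda_kz};$$
see [16] for the properties of ${\det}_2$. If $X$ is real and the eigenvalues are the purely imaginary pairs $\pm i\theta_k$, then
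$$F(z)=e^{z\operatorname{tr}\tau}\prod_k(1+\theta_k^2z^2).\tag{4.1}$$

A first class of examples comes from the method of [14, 8]. Let $G_n$ be the supremum of $|\det(\langle y_i,z_j\rangle)_{i,j\le n}|$ over the unit balls of $X^*$ and $X$. Weak Hilbert spaces satisfy $\sup G_n^{1/n}<\infty$, and $\Gamma$-spaces are defined by $\liminf G_n^{1/n}<\infty$.

**Proposition 4.1.** *Every real separable reflexive $\Gamma$-space admits quadratic regularisation.*

Proof: Assume (4.1), with $\operatorname{tr}\tau\ge0$ after a change of sign. The $n$th Taylor coefficient of $F$ is at least $(\operatorname{tr}\tau)^n/n!$. By Fredholm's expansion in minors it is at most $G_nc_n$, where $\sum c_nz^n=\prod(1+\mu_iz)$. This product has exponential type zero, so $(n!\,c_n)^{1/n}\to0$. Hence $\operatorname{tr}\tau=0$. ∎

To go further, let $s_1\ge s_2\ge\cdots$ be the singular values of $T$, and put $\sigma(n)=s_1+\cdots+s_n$. The proof of the following estimate is an argument of Pisier, included for completeness.

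**Lemma 4.2.** *For all $n\ge1$ and $l\ge0$, one has $\sigma(n)\le\sqrt{2l}+2d_n(X)\sum_{i>l}\mu_i$.*

Proof: Let $l=0$. Let $K$ be a contraction of rank at most $n$ on $L^2(\mu)$, and let $v\colon L^2(\mu)\to X^*$ be the transpose of $K\beta$. Computing the trace in the basis of normalised atoms $\delta_i$ gives
$$|\operatorname{tr}KT|=\Big|\sum\sqrt{\mu_i}\,\langle v\delta_i,x_i\rangle\Big|\le\Big(\sum\|v\delta_i\|^2\Big)^{1/2}\le\pi_2(v).$$
By Tomczak-Jaegermann's theorem [18], the $2$-summing norm $\pi_2$ of an operator of rank at most $n$ can be computed, within a factor $2$, on $n$ vectors. Norming their images, we get
$$\pi_2(v)\le2\sup_Z\|\beta Z\|_1 .$$
Here $\|\cdot\|_1$ is the trace norm, and $Z\colon\ell^2_n\to X$ ranges over the operators with $\sum\|Ze_k\|^2\le1$.

If $J$ is an isomorphism from a Euclidean space onto the range of $Z$, then $\beta J$ and $J^{-1}Z$ have Hilbert-Schmidt norms at most $\|J\|$ and $\|J^{-1}\|$. Thus $\|\beta Z\|_1\le d_n(X)$, and $\sigma(n)\le2d_n(X)$.

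For general $l$, apply this, after scaling, to the compression of $T$ to the indices $i>l$. The remainder has rank at most $2l$ and Hilbert-Schmidt norm at most $1$. ∎

The next proof looks for an exponentially long range of indices over which the singular values have a small sum. Such ranges also occur in the work of Konyagin and Temlyakov [9] on rearranged Fourier series.

**Theorem 4.3.** *Let $X$ be a real or complex Banach space with $d_n(X)=O(\log^*n)$. Then $X$ has the approximation property, and $\operatorname{tr}u=\sum\lambda_k(u)$ for every nuclear operator with absolutely summable eigenvalues. If $X$ is real, separable and reflexive, it admits quadratic regularisation.*

Proof: By Lemma 4.2, $\sigma(t_j)=o(j)$. Hence there is a sequence of values $n=t_j\to\infty$ along which, with $m=t_{j+2}=2^{2^n}$,
$$\sigma(m)-\sigma(n)\to0.\tag{4.2}$$
All limits below are taken along this sequence. Let $\varphi_k$ be orthonormal right singular vectors of $T$, and let $T_l$ be the truncation of its singular value expansion after $l$ terms.

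We first show that
$$\operatorname{tr}T_m\to\operatorname{tr}\tau.\tag{4.3}$$
Each function $T\varphi_k$ is bounded by $1$. Partition the index set so that $1,\dots,n$ are singletons and each of $T\varphi_1,\dots,T\varphi_n$ oscillates by at most $n^{-2}$ on every cell. This requires at most $n+(4n^2)^{2n}$ cells, which is less than $m-n$ for large $n$. Let $E$ be the corresponding conditional expectation. The bound on the kernel, the bound on the oscillations and the bound on the rank of $E$ give, respectively,
$$|\operatorname{tr}ET-\operatorname{tr}\tau|\le2\sum_{i>n}\mu_i,\qquad|\operatorname{tr}(I-E)T_n|\le\frac1n,\qquad|\operatorname{tr}E(T-T_n)|\le\sigma(m)-\sigma(n).$$
Thus $\operatorname{tr}T_n\to\operatorname{tr}\tau$, and (4.3) follows from (4.2).

Put $W=T-T_m$. Since $s_k\le\sigma(k)/k$, we have $\sum_{k>m}s_k^2=O(m^{-1/2})$. So for $|z|=n^2$ and $n$ large, $zW$ has Hilbert-Schmidt norm at most $1/2$. The product rule for ${\det}_2$ gives
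$$e^{z\operatorname{tr}T_m}{\det}_2(I+zT)={\det}_2(I+zW)\,\det\big(I+z(I+zW)^{-1}T_m\big).$$
The right side has modulus at most $e\prod_{k\le m}(1+2n^2s_k)$. Therefore
$$\max_{|z|=n^2}\log^+|F(z)|\le1+n\log(1+2n^2)+2n^2\big(\sigma(m)-\sigma(n)\big)+n^2|\operatorname{tr}\tau-\operatorname{tr}T_m|=o(n^2).\tag{4.4}$$

If $\sum|\lambda_k|<\infty$, then $F(z)=e^{az}\Pi(z)$, where $a=\operatorname{tr}\tau-\sum\lambda_k$ and $\Pi(z)=\prod(1+\lambda_kz)$ has exponential type zero. By Jensen's formula, the mean of $\log^-|\Pi|$ on a circle centred at $0$ does not exceed that of $\log^+|\Pi|$. Averaging $\log^+|e^{az}|$ over $|z|=n^2$ and using (4.4), we find $|a|n^2/\pi=o(n^2)$. Thus $a=0$. The case $u_\tau=0$ is the approximation property.

Finally, in the situation of (4.1) we have $F(r)\ge e^{r\operatorname{tr}\tau}$ for all real $r$. So (4.4) forces $\operatorname{tr}\tau=0$, which proves (T). ∎

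The exponent of $\log^*n$ cannot be raised. We follow the scheme of telescoping traces of Enflo [5] and Davie [3], with blocks whose dimensions grow like a tower, and use interpolation to bring each block close to Euclidean space.

**Theorem 4.4.** *For every $\varepsilon>0$ there is an $\ell^2$-sum $V$ of finite dimensional real spaces such that $d_n(V)=O((\log^*n)^{1+\varepsilon})$ and some closed subspace of $V$ fails the approximation property. Consequently $V$ does not admit quadratic regularisation, and it carries a nuclear operator with square zero and trace one.*

Proof: Take $M_1$ large, and put
$$M_{j+1}=\lceil\exp(M_j^{1/3})\rceil,\qquad\nu_j=M_j^{-1/4},\qquad\eta_j=(j+1)^{-1-\varepsilon}.$$
Let $H_j=\mathbb R^{M_j}$. On the algebraic orthogonal sum of the $H_j$, write $h\cdot h'$ for the inner product, $|h|$ for the norm and $P_j$ for the projection onto $H_j$.

*The vectors.* Fix $j$, and let $e_g$, $1\le g\le M_{j+1}$, be the standard basis of $H_{j+1}$. Choose independent random vectors $a_g\in H_j$ with independent symmetric coordinates $\pm M_j^{-1/2}$. By Hoeffding's inequality,
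$$|a_g\cdot a_{g'}|\le\nu_j\qquad\text{for all }g\ne g'\tag{4.5}$$
outside an event of probability at most $M_{j+1}^2\exp(-M_j^{1/2}/2)<1/2$. By Chebyshev's inequality, with probability at least $3/4$ the operator $M_{j+1}^{-1}\sum a_g\otimes a_g-P_j/M_j$ has Hilbert-Schmidt norm at most $2M_{j+1}^{-1/2}$.

Fix a choice with both properties, and put $x_g=e_g+a_g$ and $y_g=e_g-a_g$. Then
$$\frac{P_{j+1}}{M_{j+1}}-\frac{P_j}{M_j}=\frac1{M_{j+1}}\sum_gy_g\otimes x_g+\Delta_j,\qquad\|\Delta_j\|_1\le4\Big(\frac{M_j}{M_{j+1}}\Big)^{1/2}.\tag{4.6}$$
Indeed, $\Delta_j$ consists of the error just estimated and two cross terms of Hilbert-Schmidt norm $M_{j+1}^{-1/2}$, and all three have rank at most $M_j$.

*The norms.* On the complexification of $H_j\oplus H_{j+1}$ put
$$N_j(h)=\max\{\nu_j|h|,\ \max_g|h\cdot y_g|\}.$$
Define $\theta_j\in(0,1)$ by $\nu_j^{\theta_j}=\eta_j$. Let $\|\cdot\|_j$ be the complex interpolation norm with parameter $\theta_j$ between $|\cdot|$ and $N_j$, and let $V_j$ be the real space $H_j\oplus H_{j+1}$ with this norm. The interpolation inequalities [1] give
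$$\eta_j|h|\le\|h\|_j\le|h|^{1-\theta_j}N_j(h)^{\theta_j}\le\sqrt2\,|h|,\qquad|h\cdot y_g|\le\sqrt2\,\|h\|_j.\tag{4.7}$$
Let $V=(\sum V_j)_{\ell^2}$. Let $X\subset V$ be the completion of $\bigoplus H_j$ under the embedding $h\mapsto((P_j+P_{j+1})h)_j$.

*Failure of the approximation property.* A vector $x_g$ of level $j$ has at most three nonzero components, namely $a_g\in V_{j-1}$, $x_g\in V_j$ and $e_g\in V_{j+1}$. By (4.5) and the size of the coordinates of the random vectors,
$$N_{j-1}(a_g)=\nu_{j-1},\qquad N_j(x_g)\le\sqrt2\,\nu_j,\qquad N_{j+1}(e_g)=\nu_{j+1}.$$
So (4.7) gives $\|x_g\|_X\le C\eta_j$ and $\|y_g\|_{X^*}\le\sqrt2$. It also shows that $\Delta_j$ has norm at most $C\eta_j^{-1}\|\Delta_j\|_1$ in $X^*\hat\otimes X$.

These bounds are summable in $j$. By (4.6), the finite tensors $P_j/M_j$ converge in $X^*\hat\otimes X$ to a tensor $\tau$. Each has trace $1$, and they eventually vanish on any given vector of $\bigoplus H_j$. Hence $\operatorname{tr}\tau=1$ and $u_\tau=0$.

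*The distances.* Given $n$, let $J$ be the least index with $n\le M_J$. Since $M_{j+2}\ge2^{M_j}$, we have $J=O(\log^*n)$. By (4.7), the space $(\sum_{j\le J}V_j)_{\ell^2}$ is $\sqrt2/\eta_J$-isomorphic to a Hilbert space.

For any Banach space $Y$, consider the map $\ell^2_n(Y)\to L^2(Y)$ which forms a Rademacher sum, and the map $L^2(Y)\to\ell^2_n(Y)$ which takes $n$ Rademacher coefficients. Both have norm at most $\sqrt n$, and norm $1$ when $Y$ is a Hilbert space. By interpolation, the type $2$ and cotype $2$ constants of $V_j$ on $n$ vectors are at most $n^{\theta_j/2}$. For $j>J$,
$$\theta_j\log n\le\frac{4(1+\varepsilon)\log(j+1)\,\log M_{j-1}}{M_{j-1}^{1/3}}\le C .$$
The same bounds on these constants hold for $(\sum_{j>J}V_j)_{\ell^2}$. By the theorems of Kwapień and Tomczak-Jaegermann [18], the Euclidean distance of a space of dimension at most $n$ is bounded by an absolute constant times the product of these two constants.

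An $n$-dimensional subspace of $V$ lies in the $\ell^2$-sum of its projections onto the parts $j\le J$ and $j>J$. Hence
$$d_n(V)\le C/\eta_J=O((\log^*n)^{1+\varepsilon}).$$

Corollary 3.2 shows that $V$ does not admit quadratic regularisation. Finally, $V$ has the approximation property, and extending the functionals of $\tau$ to $V$ gives an operator of trace one which maps $V$ into $X$ and vanishes on $X$. ∎

**Comment 4.1.** Quadratic regularisation, Lidskii's formula and the approximation property for all subspaces thus have the same critical exponent on the scale of powers of $\log^*n$. We have not decided whether the three properties are equivalent for each individual separable reflexive space.
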